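# Identifiability of Generative Models under Missing Not at Random Data: A Counterexample and Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ma and Zhang (EP application 21191394.2, Proposition 1) states that subset identifiability and positivity identify a latent variable model from data that are missing not at random (MNAR). **The theorem is false, so it has no proof at full strength, simpler or otherwise.** Any two decoders with positive densities produce the same observed data under suitable, strictly positive missing mechanisms.

Two corrected theorems are given, with short proofs. The first allows arbitrary mechanisms and a continuous latent variable, and finds the necessary and sufficient replacement for subset identifiability. The second keeps the original assumptions but lets the missingness of a feature depend on only one input: the other features, the latent variable, or the feature itself. The last two cases need a positive prior, positive observation probabilities and a continuous Gaussian decoder with known noise and no constant coordinate, which stays injective when any one coordinate is deleted. Allowing any two of the inputs makes the statement false again.

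## 1 Background

When entries of a dataset are missing, an imputation method must learn the law of the complete data from the part that was recorded. Rubin [3] identified conditions under which the reason for missingness can be ignored. For MNAR data it generally cannot. A value may be rare in the records because it is rare in the population, or because it is seldom reported.

Ma and Zhang [1, 2] claim that two conditions remove this ambiguity in latent variable models. Blocks of features must identify their own parameters, and each block must have a positive chance of being observed. The claim is the basis of their imputation model, GINA. However, neither condition prevents a change in the missing mechanism from cancelling a change in the data distribution.

## 2 Summary

This paper does not prove the theorem of [1] as stated. It makes three contributions instead.

- **A refutation.** Propositions 1 and 3 of [1] are false (Section 4.1). They also fail for an instance of GINA with an affine decoder and a linear logistic missing model (Section 5).
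- **The exact condition for unrestricted mechanisms.** With a continuous latent variable, the conclusion holds for all mechanisms satisfying positivity if and only if a support condition holds (Section 4.2).
- **A repair that keeps subset identifiability.** The conclusion holds when the mechanism uses only one of its three inputs, given a decoder assumption in two of the cases and pointwise positivity in one. It can fail with any two inputs (Section 4.3).

The proofs use only textbook probability and analysis, and no result of [1].

## 3 Problem setting

**Basic notation.** Let $X=(X_1,\dots,X_D)$ be the features and $I=\{1,\dots,D\}$. The mask $R\in\{0,1\}^D$ has $R_d=1$ when $X_d$ is recorded. For $O\subseteq I$, the mask $1_O$ records exactly $X_O$. The subscript $-d$ deletes coordinate $d$. The *observed law* is the joint law of $R$ and the recorded entries $X_o$.

The hypotheses of [1] are as follows.

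**Data setting D1 and model assumption A1.** The latent variable $Z$ has a density $p(z)$ on $\mathbb R^H$, with $H\ge1$. The joint density of $(Z,X,R)$ is

$$p(z)\prod_d p_{\theta_d}(x_d\mid z)\prod_d \pi_d(x,z)^{r_d}\bigl(1-\pi_d(x,z)\bigr)^{1-r_d}. \tag{1}$$

The functions $\pi_d$ are specified by a parameter $\lambda$, and $(\theta,\lambda)\in\Omega_\theta\times\Omega_\lambda$. The data come from a pair $(\theta^*,\lambda^*)$ in this set. Stars mark quantities belonging to that pair, and $P_\theta^O$ is the law of $X_O$ under $\theta$.

**Assumption A2 (subset identifiability).** The set $I$ has a partition into blocks $O_s$ such that $P_\theta^{O_s}$ determines $(\theta_d)_{d\in O_s}$.

**Assumption A3 (positivity).** The set $I$ is covered by sets $O'_1,\dots,O'_L$, each a union of blocks, such that

$$P^*(R=1_{O'_l}\mid X)>0\quad\text{almost surely, for every } l. \tag{2}$$

These sets may be taken distinct and nonempty.

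**Maximum likelihood.** Let $\Theta$ be the set of maximizers of $E^*\log p_{\theta,\lambda}(X_o,R)$. I normalize this objective by subtracting the true log density inside the expectation. This does not change $\Theta$ when the objective is finite at the truth. The normalized objective is minus a Kullback–Leibler divergence, so

$$\Theta=\{(\theta,\lambda):\ (\theta,\lambda)\text{ and }(\theta^*,\lambda^*)\text{ have the same observed law}\}. \tag{3}$$

Say that $\theta^*$ is *identified* if $\Theta=\{\theta^*\}\times\Theta_\lambda$ for some set $\Theta_\lambda$. Equivalently, every pair in (3) has $\theta=\theta^*$.

**The claim** ([1], Proposition 1, paragraphs 0115–0116). *Under D1, A1, A2 and A3, $\theta^*$ is identified.*

## 4 Model identifiability under MNAR

### 4.1 The stated conditions are not sufficient

**Proposition 1 (Any two positive decoders can be confused).** *Let $\theta^*\ne\theta'$, and suppose that the densities $a_d=p_{\theta_d^*}(x_d\mid z)$ and $b_d=p_{\theta'_d}(x_d\mid z)$ are everywhere positive. Define mechanisms $\lambda^*$ and $\lambda'$ by*

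$$\pi_d^*=\frac{b_d}{a_d+b_d},\qquad \pi_d'=\frac{a_d}{a_d+b_d}. \tag{4}$$

*Then every mask has positive probability at every $(x,z)$, and $(\theta^*,\lambda^*)$ and $(\theta',\lambda')$ have the same observed law. Hence $\theta^*$ is not identified in any model containing both pairs, even when A2 and A3 hold.*

See Appendix A for the proof. The smallest instance can be checked by hand.

**Example 1.** Let $D=1$ and $X\sim\mathrm{Bernoulli}(\theta)$, independently of $Z$. Let $\theta$, $\pi(0)$ and $\pi(1)$ range over $(0,1)$. A2 holds because $\theta=EX$, and A3 holds because $\pi>0$.

| | $\theta$ | $\pi(1)$ | $\pi(0)$ | $P(X=1,R=1)$ | $P(X=0,R=1)$ | $P(R=0)$ |
|---|---|---|---|---|---|---|
| Truth | 1/3 | 2/3 | 1/3 | 2/9 | 2/9 | 5/9 |
| Rival | 2/3 | 1/3 | 2/3 | 2/9 | 2/9 | 5/9 |

Both rows maximize the objective, which is finite here. Independent copies give a counterexample for every $D$.

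**Remark (the gap in the original proof).** Appendix C of [1] sums $p(X_O,R)$ over all masks to obtain $p(X_O)$, and then applies A2. This is valid if the whole joint law of $(X_O,R)$ is known. The likelihood supplies $p(X_O,R=r)$ only for masks $r$ that record all of $O$. In Example 1 the missing summand is $P(X=1,R=0)$, which is $1/9$ under the truth and $4/9$ under the rival.

**Remark (data–model mismatch).** Proposition 3 of [1] contains the claim as the case where its reparameterization $\Phi$ is the identity. It is therefore false as well.

### 4.2 Replacing subset identifiability (A2)

Suppose the mechanism is to stay as general as in (1). The condition needed in place of A2 is then the following.

**Assumption S (support separation).** For every $\theta\ne\theta^*$ there is an $l$ such that $P_{\theta^*}^{O'_l}$ is not absolutely continuous with respect to $P_\theta^{O'_l}$.

**Proposition 2 (Exact condition for unrestricted mechanisms).** *Fix the prior density on $\mathbb R^H$, the decoder family, $\theta^*$ and the cover $O'_1,\dots,O'_L$. The following are equivalent.*

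1. *The parameter $\theta^*$ is identified for every family of mechanisms of the form (1) and every true mechanism in that family satisfying (2).*
2. *Assumption S holds.*

See Appendix B for the proof.

**Remark.** Assumption S requires each wrong parameter to give probability zero to an event that can actually occur. It fails for every family of positive densities with more than one member. A theorem for Gaussian decoders must therefore restrict the mechanism.

### 4.3 Restricting the missing mechanism (A1)

The function $\pi_d$ has three possible inputs: the other features $x_{-d}$, the latent variable $z$, and the feature's own value $x_d$. The last two require an assumption on the decoder.

**Assumption G (Gaussian decoder with a spare coordinate).** Suppose $D\ge2$ and $p(z)>0$ on $\mathbb R^H$. For every $\theta$,

$$X=f_\theta(Z)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2 I_D)\text{ independent of }Z,$$

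where $\sigma>0$ is fixed. The map $f_\theta$ is continuous, has no constant coordinate, and remains injective after any one coordinate is deleted.

The injectivity requirement is Assumption A5 of [1] with $D_0\le D-1$.

**Proposition 3 (Sufficient conditions for identifiability).** *Assume D1, A1, A2 and A3. Then $\theta^*$ is identified in each of the following cases.*

- *(a) Every mechanism in the model has the form $\pi_d=\pi_d(x_{-d})$ for all $d$.*
- *(b) G holds, every mechanism in the model has the form $\pi_d=\pi_d(z)$ for all $d$, and each $\pi_d^*$ is positive.*
- *(c) G holds, and every mechanism in the model has the form $\pi_d=\pi_d(x_d)$ for all $d$.*

See Appendix C for the proof. Apart from these restrictions, the $\pi_d$ are arbitrary measurable functions. Cases (b) and (c) correspond to Figures 5(e) and 5(c) of [1], respectively. The three cases cannot be merged.

**Proposition 4 (Any two inputs can destroy identifiability).** *Let $D\ge2$ and choose any two of the three inputs. There is a model satisfying D1, A1, A2, A3 and G in which $\theta^*$ is not identified. Its decoder is affine, and each $\operatorname{logit}\pi_d$ is an affine function of the two chosen inputs.*

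See Appendix D for the proof.

## 5 GINA: consequences for imputation

GINA adds a fully observed auxiliary variable $U$ and uses the conditional prior $p(z\mid u)$ of an identifiable VAE [4]. This does not remove the problem. The mechanisms (4) do not involve the prior, so Proposition 1 holds conditionally on every value of $U$, with the same two mechanisms.

**Example 2.** Let $U$ be uniform on $\{0,1\}$, and let

$$Z\mid U=u\sim N(u,1),\qquad X_d=Z+\theta_d+\varepsilon_d\quad(d=1,2),$$

with independent standard normal noise. A2 holds because $E[X_d\mid U=u]=u+\theta_d$. The conditions of Appendix G of [1] also hold:

- The characteristic function of the noise has no zeros.
- Each coordinate of the decoder is injective.
- The prior is an exponential family with statistic $z$, and its natural parameter $u$ takes two values.

Take $\theta^*=(1,-1)$ and $\theta'=(-1,1)$. Formula (4) becomes

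$$\operatorname{logit}\pi_d^*=-2\theta_d^*(x_d-z),\qquad \operatorname{logit}\pi_d'=2\theta_d^*(x_d-z).$$

These are linear logistic missing models, the class used in the Yahoo! R3 experiment of [1]. Both pairs maximize the likelihood. They give different laws of $X$, so working with equivalence classes of parameters, as in Appendix F of [1], does not help. Their imputations also differ:

$$E_{\theta^*}[X_2\mid x_1,u]=\frac{u+x_1}{2}-\frac32,\qquad E_{\theta'}[X_2\mid x_1,u]=\frac{u+x_1}{2}+\frac32 .$$

**Remark (practical implications).** The proof of Proposition 3 identifies the law of $X$ without requiring the true and fitted priors to agree. It therefore applies conditionally on $U$, even when the prior is learned. If GINA satisfies G for each $u$, and its missing model is positive, correctly specified and restricted to one kind of input, then $p(X\mid U)$ is identified.

The counterexamples refute the general guarantee. They do not show failure at a typical parameter of a fixed small network, and they do not bear on the experiments reported in [1].

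## 6 Related works

Non-identifiability under MNAR is classical. The closest precedent for Proposition 1 is Miao, Ding and Geng [5], whose Examples 2 and 3 are one-variable instances of (4). They point to a similar example in Wang, Shao and Kim [6]. The weights in (4) are also Barker's acceptance probabilities [7]. What is added here is their use conditionally on the latent variable, under the hypotheses of [1]. Proposition 4 applies the same normal–logistic example to three different residuals. I know of no earlier report that the theorem of [1] is false.

Proposition 2 follows the worst-case viewpoint of partial identification [8], and its proof uses the conditional probability integral transform [9].

Proposition 3(a) is essentially the recoverability result of Mohan, Pearl and Tian [10], reproved here because case (b) reduces to it. Case (c) uses the other features as shadow variables, as do Li, Miao, Shpitser and Tchetgen Tchetgen [11]. They assume a completeness condition, whereas here the needed uniqueness is derived from G and the classical completeness argument for normal location families. Sportisse, Boyer and Josse [12] treat self-masking in probabilistic PCA. Removing decoder noise by Fourier transform is standard and is also used by Khemakhem et al. [4].

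Xie, Xue and Wang [13] study mechanisms that depend on $x_{-d}$ and on a second latent variable independent of $X$. In Proposition 4 the latent variable generates $X$, so that example lies outside their setting. They also note that one continuous latent coordinate suffices to approximate the joint law of a mask, an idea close to the last step of Appendix B.

## 7 Conclusion

Subset identifiability and positivity do not identify a generative model from MNAR data. With a continuous latent variable and unrestricted mechanisms, support separation is the exact requirement for a uniform guarantee. For decoders satisfying G and positive mechanisms, the original conclusion holds when missingness uses one kind of input, and can fail when it uses two.

## Appendix A Proof of Proposition 1

Both functions in (4) take values in $(0,1)$, which gives positivity.

Condition on $Z=z$. In either model the pairs $(X_d,R_d)$ are independent, because the $d$th mechanism depends only on $(x_d,z)$. Feature $d$ is recorded with value $x_d$ with density

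$$a_d\pi_d^*=\frac{a_db_d}{a_d+b_d}=b_d\pi'_d,$$

and is missing with the remaining probability. The two observed laws therefore agree given $Z=z$. Integrate over $z$ and apply (3). ∎

## Appendix B Proof of Proposition 2

**S implies identification.** Let $(\theta,\lambda)\in\Theta$ and $O=O'_l$. If $P_\theta^O(A)=0$, then (3) gives

$$P^*(X_O\in A,\,R=1_O)=P_{\theta,\lambda}(X_O\in A,\,R=1_O)=0.$$

By (2), $P^O_{\theta^*}(A)=0$. Thus $P_{\theta^*}^{O'_l}\ll P_\theta^{O'_l}$ for every $l$, and S forces $\theta=\theta^*$.

**If S fails, identification can fail.** Suppose that $\theta'\ne\theta^*$ and $P_{\theta^*}^{O'_l}\ll P_{\theta'}^{O'_l}$ for every $l$. Let $a_l$ and $b_l$ be the densities of $X_{O'_l}$ under $\theta^*$ and $\theta'$. Given $X$, choose the mask $1_{O'_l}$ with probability

$$g_l^*=\frac{b_l}{L(a_l+b_l)}\ \text{ under }\theta^*,\qquad g'_l=\frac{a_l}{L(a_l+b_l)}\ \text{ under }\theta',$$

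where $0/0=0$. With the remaining probability, record nothing.

These probabilities depend only on $X_{O'_l}$, and $a_lg_l^*=b_lg_l'$. The observed laws therefore agree on each nonempty mask, and hence on the empty mask too. Absolute continuity gives $b_l>0$ almost surely under $\theta^*$, so (2) holds.

It remains to put these mechanisms in the form (1). Under $\theta^*$, the conditional law of $Z$ given $X=x$ has a density for almost every $x$. The conditional distribution function $F(\cdot\mid x)$ of $Z_1$ is therefore continuous. It follows that $V=F(Z_1\mid X)$ is uniform on $(0,1)$ and independent of $X$.

Cut $(0,1)$ into consecutive intervals of lengths $g_1^*(X),\dots,g_L^*(X)$ and a remainder. Let $R$ be the mask whose interval contains $V$. Each $R_d$ is then a measurable function of $(X,Z)$, which is the form (1) with $\pi_d\in\{0,1\}$. Do the same under $\theta'$. In any family containing these two mechanisms, $\theta^*$ is not identified. ∎

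## Appendix C Proof of Proposition 3

Let $(\theta,\lambda)\in\Theta$, with law $P$ and mechanism $\pi$. By (3), $P$ and $P^*$ have the same observed law. It suffices to show that they give the same law of $X$, since A2 then gives $\theta=\theta^*$.

In cases (a) and (c), each $\pi_d^*$ is a factor of one of the probabilities in (2), so it is positive almost surely. In case (b) this is assumed.

**Case (a).** Put $w=\prod_d\pi_d$ and $w^*=\prod_d\pi_d^*$. The complete cases give the common measure

$$\mu:=P(X\in\cdot\,,R=1_I)=w\,P_X=w^*P_X^*.$$

The mask entries are independent given $X$, so

$$\pi_d(X_{-d})=P(R_d=1\mid X_{-d},\ R_j=1\text{ for all }j\ne d),$$

and likewise for $\pi_d^*$. The right side is determined by the observed law. Hence $\pi_d=\pi_d^*$ almost surely on the event that $X_{-d}$ is recorded, and in particular $\mu$-almost everywhere. Therefore

$$P_X^*=\mu/w^*=\mu/w\le P_X .$$

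Both ends are probability measures, so they are equal. This argument does not require $X$ to have a density.

**Two facts for cases (b) and (c).** In each model let $Y=f(Z)$, where $f$ is that model's decoder, so that $X=Y+\varepsilon$.

- **(F1)** Convolution with a Gaussian is injective on finite signed measures, because the Gaussian's Fourier transform has no zeros.
- **(F2)** $Z$ is a Borel function of $Y_{-d}$. Indeed, $f_{-d}$ is continuous and injective, so it maps closed sets to $\sigma$-compact sets and has a Borel inverse on its image.

**Case (b).** The noise is independent of $(Z,R)$. For each nonempty $O$, the measure $P(X_O\in\cdot\,,R=1_O)$ is therefore the convolution of $P(Y_O\in\cdot\,,R=1_O)$ with the noise law. The same holds for $P^*$. By (F1), the two models still have the same observed law when $X$ is replaced by $Y$.

By (F2), in both models the mask entries are independent given $Y$, and $\pi_d(Z)$ is a function of $Y_{-d}$. The argument of case (a), applied to $Y$, gives $P_Y=P_Y^*$. Adding the noise gives $P_X=P_X^*$.

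**Case (c).** Let $p_O$ and $q_O$ be the densities of $X_O$ under $P^*$ and $P$. Both are positive. The observed law determines the law of $X_O$ on the event that all of $O$ is recorded, so

$$p_O\prod_{d\in O}\pi_d^*=q_O\prod_{d\in O}\pi_d\quad\text{almost everywhere.}$$

Taking $O=\{d\}$ shows that $\pi_d>0$ almost everywhere. With $h_d=\pi_d^*/\pi_d>0$, this gives

$$q_O(x_O)=p_O(x_O)\prod_{d\in O}h_d(x_d). \tag{5}$$

It remains to prove that $h_d=1$. Integrate (5) for $O=I$ over $x_d$, and compare with (5) for $O=I\setminus\{d\}$. The result is

$$E^*[h_d(X_d)\mid X_{-d}]=1.$$

Let $\varphi$ be the $N(0,\sigma^2)$ density and set $g(y)=\int h_d(x)\varphi(x-y)\,dx$. Since $\varepsilon_d$ is independent of $(Z,X_{-d})$, we obtain $E^*[g(Y_d)\mid X_{-d}]=1$. In particular, $g(Y_d)$ is integrable. The finite signed measure

$$\nu(A)=E^*\bigl[(g(Y_d)-1)\,\mathbf 1\{Y_{-d}\in A\}\bigr]$$

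thus has zero convolution with the law of $\varepsilon_{-d}$. By (F1), $\nu=0$. By (F2), $Y_d$ is a function of $Y_{-d}$, so $g(Y_d)=1$ almost surely under $P^*$.

The range of the $d$th coordinate of the true decoder is a nondegenerate interval $J$. By continuity and $p(z)>0$, $Y_d$ gives positive mass to every open subinterval of $J$. So $g(y)=1$ on a dense subset of $J$, and for these $y$,

$$\int e^{yx/\sigma^2}h_d(x)\varphi(x)\,dx=\int e^{yx/\sigma^2}\varphi(x)\,dx .$$

Between any two such points both Laplace transforms are finite, and they are analytic on the corresponding vertical strip. By the identity theorem they agree on that strip. Fourier uniqueness along one vertical line gives $h_d=1$ almost everywhere. By (5), $q_I=p_I$. ∎

## Appendix D Proof of Proposition 4

Let $X_d=Z+\theta_d+\varepsilon_d$, where $Z,\varepsilon_1,\dots,\varepsilon_D$ are independent standard normal variables. G holds, and A2 holds because $EX_d=\theta_d$. Compare the parameters $\theta=(t,0,\dots,0)$ for $t=1$ and $t=-1$.

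Put $M=(X_2+\dots+X_D)/D$. For $j\ge2$ we have $\operatorname{Cov}(Z-M,X_j)=0$. Hence $Z-M\sim N(0,1/D)$ is independent of $(X_{-1},\varepsilon_1)$. Write $X_1=T+W$ according to the chosen inputs:

| Inputs of $\pi_1$ | $T$ | $W$ | $v=\operatorname{Var}T$ |
|---|---|---|---|
| $x_1$ and $z$ | $X_1-Z$ | $Z$ | $1$ |
| $x_1$ and $x_{-1}$ | $X_1-M$ | $M$ | $1+1/D$ |
| $x_{-1}$ and $z$ | $t+Z-M$ | $M+\varepsilon_1$ | $1/D$ |

In each row, $T$ is affine in the chosen inputs and has law $N(t,v)$. It is independent of $(W,X_{-1})$, whose law does not depend on $t$.

Set $\operatorname{logit}\pi_1=-2tT/v$, and $\pi_d=1/2$ for $d\ge2$. Every mask has positive probability, so A3 holds. Write $\varphi_v$ for the $N(0,v)$ density. On the event $R_1=1$, the variable $T$ has density

$$\frac{\varphi_v(\tau-t)}{1+e^{2t\tau/v}}=\frac{\varphi_v(\tau-t)\,\varphi_v(\tau+t)}{\varphi_v(\tau-t)+\varphi_v(\tau+t)},$$

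which is even in $t$.

The observed data are a fixed function of the three independent vectors $(R_1,R_1T)$, $(W,X_{-1})$ and $R_{-1}$. None of their laws depends on the sign of $t$. By (3), $\theta^*$ is not identified. ∎

## References

[1] C. Zhang and C. Ma (inventors). Identifiable generative models for missing not at random data imputation. European patent application 21191394.2, published 15 February 2023.

[2] C. Ma and C. Zhang. Identifiable generative models for missing not at random data imputation. *NeurIPS*, 2021. arXiv:2110.14708.

[3] D. B. Rubin. Inference and missing data. *Biometrika* 63:581–592, 1976.

[4] I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

[5] W. Miao, P. Ding and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA* 111:1673–1683, 2016. Examples are numbered as in arXiv:1509.03860.

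[6] S. Wang, J. Shao and J. K. Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24:1097–1116, 2014.

[7] A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Australian Journal of Physics* 18, 1965.

[8] C. F. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.

[9] M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23:470–472, 1952.

[10] K. Mohan, J. Pearl and J. Tian. Graphical models for inference with missing data. *NeurIPS*, 2013.

[11] Y. Li, W. Miao, I. Shpitser and E. J. Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535, 2022.

[12] A. Sportisse, C. Boyer and J. Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. *NeurIPS*, 2020. arXiv:1906.02493.

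[13] H. Xie, F. Xue and X. Wang. Identifiable deep latent variable models for MNAR data. arXiv:2603.24771, 2026.
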